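# Completeness of the Local Covariance Measure for Ornstein–Uhlenbeck Processes with Hidden Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery in dynamical systems rests on tests of conditional local independence. The local covariance test reduces this hypothesis to one curve, the Local Covariance Measure (LCM), which involves the present value of the candidate cause but not its past. In this paper, we ask whether the reduction loses anything in an Ornstein–Uhlenbeck system when some coordinates are not conditioned on. It can: we give a four-dimensional system whose LCM vanishes identically under local dependence. We then show that such examples need exact coincidences in the optimal filter. Under explicit conditions that exclude them, vanishing of the LCM is equivalent to local independence, and also to a reflection symmetry of the hidden dynamics. For weakly coupled systems with separated time scales, this holds for every choice of edge weights, with no exceptional null set. Finally, reading the cause at time $T(t/T)^\theta$, with $\theta>1$ irrational, gives a measure that detects every local dependence, whatever the drift matrix.

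## 1 Introduction

Local independence states that the history of one process does not help to predict the next increment of another, given the histories of a conditioning set. It underlies graphical models for dynamic systems (Didelez 2008) and algorithms that learn them under partial observation (Mogensen et al. 2018).

Christgau et al. (2023) introduced the *Local Covariance Measure* (LCM) to test this hypothesis for counting processes. Liu, Sun and Wang (2025), hereafter LSW, extended it to Itô processes and implemented it for the Ornstein–Uhlenbeck (OU) model. Their test has power against alternatives whose LCM $\gamma$ is nonzero. For a drift matrix $\Phi$, they remark that $\gamma$ vanishes exactly when $\Phi_{\beta\alpha}=0$. This is correct when every coordinate other than $X_\alpha$ is conditioned on. Learning algorithms, however, also use smaller conditioning sets. The omitted coordinates then store the past of $X_\alpha$, while the LCM looks only at its present value.

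To our knowledge, it has not been asked which alternatives are lost in this way. For Gaussian vectors the question does not arise, because the residual covariance of Shah and Peters (2020) vanishes only under conditional independence. The time-series tests of Shi and Shah (2026) also draw their power from a nonzero residual moment. For OU processes, Mogensen and Hansen (2022) proved that graphical separation implies local independence. Mogensen (2023) studied faithfulness of abstract local independence models, and Boege et al. (2024) treated conditional independence in the stationary law. None of these results says when the LCM vanishes. A statement for almost every $\Phi$ would not settle the matter either. It would discard the cancellation sets, which in static models are hypersurfaces with serious statistical consequences (Uhler et al. 2013).

In this paper, we first show that the LCM can miss a dependence even in the pairwise test. We then prove a rigidity theorem. If the decay rates of the optimal filter are non-resonant and no mode is circular, in senses defined below, a vanishing LCM forces the hidden dynamics to split into two orthogonal parts. One part carries the cause and the other drives the effect. Finally, we modify the residual process so that no condition on $\Phi$ is needed.

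Several of our tools are classical: the closed form of the Riccati flow (Shayman 1986; Callier et al. 1994), the factorization of its derivative (Kailath 1973), and walk expansions of inverse matrices (Malioutov et al. 2006). The idea of using analyticity to make a single moment condition complete is from Bierens (1990).

Sec. 2 sets up the problem and Sec. 3 gives the counterexample. Sec. 4 states the rigidity theorem, which Sec. 5 applies to causal discovery. Sec. 6 introduces the modified residual, and Sec. 7 concludes. All proofs are in the appendix (A–E).

## 2 The Local Covariance Measure with hidden coordinates

In this section, we express the LCM and local independence through the optimal filter (Sec. 2.1) and compare them with two stronger properties (Sec. 2.2).

Let $V=\{1,\dots,d\}$. We study the OU model of LSW, with the noise level scaled to one:
$$dX_t=\Phi X_t\,dt+dW_t .$$
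Unless stated otherwise, the initial value is of one of two kinds.

- The *structural start* of LSW is $X_0=\Phi X_0+e$, with $e\sim\mathcal N(0,I)$ independent of $W$. We only require $I-\Phi$ to be invertible.
- The *zero start* is $X_0=0$.

Fix $C\subset V$, $\beta\in C$ and $\alpha\notin C$. Let $\mathcal F_t$ and $\mathcal G_t$ be the augmented filtrations of $X_C$ and $X_{C\cup\alpha}$. Put $\lambda_\beta=(\Phi X)_\beta$ and $\mu_t=\mathbb E\{\lambda_\beta(t)\mid\mathcal F_t\}$. Local independence, written $\alpha\not\to\beta\mid C$, means that $\mathbb E\{\lambda_\beta(t)\mid\mathcal G_t\}=\mu_t$ a.s. for all $t\le T$. With
$$G_t=X_\alpha(t)-\mathbb E\{X_\alpha(t)\mid\mathcal F_t\},\qquad M_t=X_\beta(t)-X_\beta(0)-\int_0^t\mu_s\,ds,$$
the LCM and its variance function are $\gamma_t=\mathbb E\int_0^tG_s\,dM_s$ and $\mathcal V_t=\mathbb E\int_0^tG_s^2\,ds$.

Under their assumptions on the estimated filter, LSW (Thm. 3.7, Prop. 3.9) show that, from $N$ trajectories, $\sqrt N\sup_t|\hat\gamma_t-\gamma_t|$ is bounded in probability and $\hat{\mathcal V}_T\to\mathcal V_T$ in probability. Their statistic $\sqrt{N/\hat{\mathcal V}_T}\,\sup_t|\hat\gamma_t|$ therefore diverges if $\gamma\not\equiv0$, and stays bounded in probability if $\gamma\equiv0$. We call a locally dependent system with $\gamma\equiv0$ a *blind spot*.

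### 2.1 The filtering representation

We call the coordinates in $H=V\setminus C$ *hidden*. They include $\alpha$. Write
$$A=\Phi_{H,H},\qquad B=\Phi_{C,H},\qquad Q=B^\top B,\qquad b=\Phi_{\beta,H}^\top,\qquad v=e_\alpha .$$
The conditional covariance $y_t=\mathrm{Var}\{X_H(t)\mid\mathcal F_t\}$ is deterministic and solves the Riccati equation (Liptser and Shiryaev 2001, Thm. 12.7)
$$\dot y_t=Ay_t+y_tA^\top+I-y_tQy_t. \tag{1}$$
The zero start has $y_0=0$. Under the structural start, $X_0$ has precision matrix $(I-\Phi)^\top(I-\Phi)$, so
$$y_0=\{(I-A)^\top(I-A)+Q\}^{-1}. \tag{2}$$
Define $\Psi$ by $\partial_t\Psi(t,s)=(A-y_tQ)\Psi(t,s)$ and $\Psi(s,s)=I$.

**Proposition 2.1.** *Let $X_0$ be any Gaussian vector independent of $W$. For $s\le t$,*
$$\rho(s,t):=\mathrm{cov}\{X_\alpha(s),\lambda_\beta(t)\mid\mathcal F_t\}=b^\top\Psi(t,s)y_sv .$$
*We have $\alpha\not\to\beta\mid C$ if and only if $\rho(s,t)=0$ for all $0\le s\le t\le T$. Moreover, $\dot\gamma_t=\rho(t,t)=v^\top y_tb$.*

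Thus the hypothesis concerns a function on a triangle, and the LCM sees one side of the triangle. If $H=\{\alpha\}$, then $\dot\gamma_t=\Phi_{\beta\alpha}y_t$, which gives the remark of LSW.

### 2.2 Reflection symmetry

Let $\mathcal W\subseteq\mathbb R^H$ be the smallest $A^\top$-invariant subspace containing $v$ and the columns of $B^\top$. Choose an orthonormal basis of $\mathcal W$ that contains $v$, and extend it to $\mathbb R^H$. In this basis, the coordinates in $\mathcal W^\perp$ enter neither the drifts nor the initial equations of the others. Deleting them leaves a model of the same form, with the same $(X_\alpha,X_C,\lambda_\beta)$.

We call this the *reduced system* and put $n=\dim\mathcal W$. In Def. 2.2 and Sec. 4, all matrices refer to it.

**Definition 2.2 (Separating reflection).** A separating reflection is a real symmetric matrix $R$ with $R^2=I$ that commutes with $A$ and $Q$ and satisfies $Rv=v$ and $Rb=-b$.

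Such a matrix exists exactly when $b$ is orthogonal to the smallest subspace that contains $v$ and is invariant under $A$, $A^\top$ and $Q$. This can be checked by linear algebra. We compare four properties:

(i) $\gamma\equiv0$ on $[0,T]$.

(ii) $\alpha\not\to\beta\mid C$.

(iii) For every $r\le T$, the paths of $X_\alpha$ and $\lambda_\beta$ on $[0,r]$ are independent given $\mathcal F_r$.

(iv) There is a separating reflection.

**Proposition 2.3.** *We always have* (iv) ⇒ (iii) ⇒ (ii) ⇒ (i).

## 3 A blind spot of the pairwise test

In this section, we show that (i) does not imply (ii), even for $C=\{\beta\}$. Consider, with the zero start,
$$\begin{aligned}dX_1&=-X_2\,dt+dW_1, & dX_2&=2X_1\,dt+dW_2,\\ dX_3&=\sqrt3\,X_2\,dt+dW_3, & dX_4&=2X_3\,dt+dW_4,\end{aligned} \tag{3}$$
and take $\alpha=1$ and $\beta=4$. There is a single directed path from $\alpha$ to $\beta$. Yet the solution of (1) is
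$$y_t=\begin{pmatrix}\tau&\tau^2/2&0\\ \tau^2/2&\tau+\tau^3&\sqrt3\,\tau^2/2\\ 0&\sqrt3\,\tau^2/2&\tau\end{pmatrix},\qquad \tau=\tanh t, \tag{4}$$
so $\dot\gamma_t=2(y_t)_{13}=0$ for all $t$.

**Theorem 3.1.** *Let $C=\{\beta\}$. For each of the two starts, there is a system with $d=4$ such that $\gamma\equiv0$ on $[0,\infty)$ and local independence fails for every $T>0$. With the zero start, (3) is such a system, and there is no blind spot with $d\le3$.*

In a blind spot, $X_\alpha(t)$ and $\lambda_\beta(t)$ are conditionally Gaussian and uncorrelated given $\mathcal F_t$, hence conditionally independent. So the dependence cannot be recovered by transforming $X_\alpha(t)$, as in the quantile residual of Christgau et al. (2023). Nor can it be recovered by $\mathcal F_t$-measurable weights in the manner of Scheidegger et al. (2022).

## 4 Completeness analyses

In this section, we isolate the coincidences behind blind spots (Sec. 4.1) and show that the four properties agree in their absence (Sec. 4.2).

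### 4.1 Modes of the optimal filter

Suppose that $(A,B)$ is *detectable*, that is, $Bu\ne0$ for each eigenvector $u$ of $A$ whose eigenvalue has nonnegative real part. Then $y_t$ converges to an equilibrium $y_\infty$ of (1), and the eigenvalues $\omega_1,\dots,\omega_n$ of
$$L=y_\infty Q-A$$
have positive real parts (Kwakernaak and Sivan 1972, Sec. 4.4). We call them the *rates*. The numbers $\pm\omega_k$ are the eigenvalues of the Hamiltonian matrix
$$\mathcal H=\begin{pmatrix}-A^\top&Q\\ I&A\end{pmatrix},$$
which the estimator of LSW already computes.

**Proposition 4.1.** *Assume detectability, and let $O$ solve $L^\top O+OL=Q$. For both starts, there is a positive definite matrix $K$ such that*
$$y_\infty-y_t=\big(O+e^{tL^\top}K^{-1}e^{tL}\big)^{-1}. \tag{5}$$

The content of Prop. 4.1 is that $K$ is definite. Whatever $\Phi$ is, the structural start leaves the filter out of equilibrium in every direction.

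Let $\mathcal M_n$ be the set of nonzero vectors in $\{0,\pm1,\pm2\}^n$ whose entries have an even sum.

**Assumption 4.2 (Non-resonance).** The pair $(A,B)$ is detectable, and $\sum_km_k\omega_k\neq0$ for all $m\in\mathcal M_n$. Under the structural start, in addition, $I-A$ is invertible, and $gg'\ne-1$ for all eigenvalues $g,g'$ of $\Gamma=A-(I-A^\top)^{-1}Q$.

If $A+A^\top\prec0$, every requirement except the one on the rates holds automatically (Lem. C.1).

Under Asm. 4.2 the rates are distinct. Let $u_k$ be eigenvectors of $L$, chosen real for real rates and conjugate for conjugate rates. Let $w_k^\top$ be the rows of the inverse of $U=(u_1,\dots,u_n)$. Transposes never involve complex conjugation.

**Assumption 4.3 (No circular mode).** For every $k$, we have $w_k^\top Kw_k\ne0$. If $Bu_k\neq0$, we also have $(Bu_k)^\top Bu_k\ne0$.

A nonzero complex vector $x$ satisfies $x^\top x=0$ when its real and imaginary parts are orthogonal and of equal length. The oscillation it describes is then a circle. Asm. 4.3 holds automatically for real rates. All rates are real if $A$ is symmetric, since $\mathcal H^2$ is then block triangular with diagonal blocks $A^2+Q$.

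### 4.2 The rigidity theorem

We can now state our main result.

**Theorem 4.4.** *Assume Asms. 4.2 and 4.3. Then, for every $T>0$, the properties* (i)–(iv) *are equivalent.*

In particular, the local covariance test is consistent against every such alternative. Local independence also ceases to be local: it extends to conditional independence of whole paths. When all targets in $C$ are tested together, Asm. 4.3 is not needed.

**Theorem 4.5.** *Assume Asm. 4.2. If* (i) *holds for every $\beta\in C$, then so does* (iv). *In particular,* (i)–(iv) *are equivalent for $C=\{\beta\}$.*

The proof of Thm. 4.4 has three steps. By (5), $\dot\gamma_t$ is a rational function of $z_k=e^{-\omega_kt}$, and non-resonance lets us treat the $z_k$ as independent variables. The power series of this function is a sum over walks among the modes, in which a shortest walk cannot be cancelled. Hence the modes split into two groups, and we show that the splitting is orthogonal.

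System (3) has rates $2$ and $1\pm i\sqrt3$. The first is the sum of the other two, which is a resonance with $m=(2,-2,-2)$. So the condition on the rates cannot be dropped from Thm. 4.5. The next result shows that Thm. 4.4 needs both this condition and Asm. 4.3.

**Proposition 4.6.** *(a) For each start, there is a system satisfying Asm. 4.2 in which* (i) *holds and* (ii) *fails. (b) For the zero start, there is a detectable system with real rates in which* (ii) *holds and* (iii) *fails.*

## 5 Application to causal discovery

In this section, we exhibit sets of drift matrices, with nonempty interior, that contain no blind spot. We then relate (iv) to the causal graph.

**Corollary 5.1.** *Let $r_1,\dots,r_d>0$ and $\epsilon>0$ satisfy*
$$\Big|\sum_km_kr_k\Big|>2\epsilon\sum_k|m_k|\qquad\text{for all }m\in\mathcal M_d. \tag{6}$$
*Let $\Phi=-\mathrm{diag}(r)+E$, where $E$ is any matrix with $\|E\|_{\rm sp}\le\epsilon$. Then Asms. 4.2 and 4.3 hold, and* (i)–(iv) *are equivalent, for both starts and every triple $(\alpha,\beta,C)$.*

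Almost every $r$ satisfies (6) for some $\epsilon>0$. The choice $r_k=4^k$ allows every $\epsilon<1$ in every dimension. Indeed, if $j$ is the largest index with $m_j\neq0$, the left side is at least $(4^j+8)/3\ge4j$. The graph may have cycles, and the weights may be tuned adversarially.

The causal graph has an edge $i\to j$ when $i\neq j$ and $\Phi_{ji}\ne0$. Let $H_0$ consist of $\alpha$ and the hidden vertices with a directed path to $C\cup\{\alpha\}$. We always have $\mathcal W\subseteq\mathbb R^{H_0}$. Equality is the usual observability condition that no hidden ancestor is redundant. Join $i,j\in H_0$ by an undirected *link* if $\Phi_{ij}\ne0$, $\Phi_{ji}\ne0$, or $\sum_{c\in C}\Phi_{ci}\Phi_{cj}\ne0$.

**Corollary 5.2.** *Assume Asms. 4.2 and 4.3. Suppose that $\mathcal W=\mathbb R^{H_0}$, the causal graph on $H_0$ is acyclic, and the entries $\Phi_{ii}$, $i\in H_0$, are distinct. Then* (i)–(iv) *hold if and only if the component of $\alpha$ under these links contains no parent of $\beta$.*

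This is the moralization criterion of Didelez (2008), except that the contributions of several common children in $C$ may cancel. In this setting, no other failure of faithfulness is possible.

These conclusions depend on using the whole curve $\gamma$. At any single time, the cancellations known from static models do occur.

**Proposition 5.3.** *Let $d=3$ and $C=\{\beta\}$, assume (6), and fix $t_*\in(0,\infty]$. There is a matrix $\Phi$ as in Coro. 5.1 with $v^\top y_{t_*}b=0$ and $\gamma\not\equiv0$. If $t_*=\infty$, then*
$$\sup_{t\le T}|\gamma_t|\big/\sqrt{\mathcal V_T}=O(T^{-1/2})\qquad\text{as }T\to\infty.$$

In the last case, the test detects the dependence only through the initial transient of the filter. Its standardized signal tends to zero as the recordings get longer.

## 6 A complete residual process

In this section, we remove all blind spots by changing the residual. Fix an irrational $\theta>1$ and define
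$$s(t)=T(t/T)^\theta,\qquad G^\theta_t=X_\alpha\{s(t)\}-\mathbb E[X_\alpha\{s(t)\}\mid\mathcal F_t],\qquad \gamma^\theta_t=\mathbb E\int_0^tG^\theta_u\,dM_u .$$
Since $s(t)\le t$, the process $G^\theta$ is $\mathcal G_t$-adapted, and $\mathbb E(G^\theta_t\mid\mathcal F_t)=0$. It is thus a residual process in the sense of Christgau et al. (2023).

**Theorem 6.1.** *For every $d$, every $\Phi$, and every Gaussian $X_0$ independent of $W$,*
$$\gamma^\theta\equiv0\text{ on }[0,T]\iff\alpha\not\to\beta\mid C .$$
*Consequently, for $N$ independent trajectories, the oracle statistic*
$$\sup_{t\le T}\Big|\sum_{j=1}^N\int_0^tG^\theta_{j,u}\,dM_{j,u}\Big|\Big/\Big\{\sum_{j=1}^N\int_0^T(G^\theta_{j,u})^2du\Big\}^{1/2}$$
*converges in distribution to $\sup_{t\le1}|W_1(t)|$ under local independence, and tends to infinity in probability otherwise.*

One value of $\theta$ serves for all systems, including stationary ones. The number of hidden coordinates plays no role in choosing it.

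## 7 Conclusion

In this paper, we studied which local dependencies the LCM detects in OU systems with hidden coordinates. It has blind spots already in dimension four. Under Asms. 4.2 and 4.3, it vanishes only when a reflection separates the cause from the effect. A time change of the residual removes the exceptions. We have not classified the resonant blind spots, bounded the size of a nonzero $\gamma$ from below, or analyzed the statistic of Sec. 6 with an estimated filter.

# Appendix

## A Proof of Section 2

### A.1 Proof of Prop. 2.1

By the filtering equation, the error $\varepsilon_t=X_H(t)-\mathbb E\{X_H(t)\mid\mathcal F_t\}$ satisfies
$$d\varepsilon_t=(A-y_tQ)\varepsilon_t\,dt+dW_H-y_tB^\top dW_C .$$
Hence $\mathbb E\{\varepsilon_tX_H(s)^\top\}=\Psi(t,s)y_s$ for $s\le t$. Since $\lambda_\beta(t)-\mu_t=b^\top\varepsilon_t$, this gives the formula for $\rho$.

All variables are jointly Gaussian. So $\mathbb E(b^\top\varepsilon_t\mid\mathcal G_t)=0$ exactly when $b^\top\varepsilon_t$ is uncorrelated with $X_C(s)$ and $X_\alpha(s)$ for all $s\le t$. The first condition always holds, and the second is $\rho(\cdot,t)=0$.

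Finally, $dM_t=b^\top\varepsilon_t\,dt+dW_\beta$ and $G_t=v^\top\varepsilon_t$, so $\dot\gamma_t=v^\top y_tb$. ∎

We record a second form of $\Psi$. Let $\dot P_t=(Qy_t-A^\top)P_t$ with $P_0=I$, and put $S_t=y_tP_t$. Then $P_t$ is invertible, and (1) gives
$$\binom{P_t}{S_t}=e^{t\mathcal H}\binom{I}{y_0},\qquad \Psi(t,s)=P_t^{-\top}P_s^\top,\qquad \Psi(t,s)y_s=P_t^{-\top}S_s^\top. \tag{7}$$

### A.2 Proof of Prop. 2.3

A separating reflection $R$ commutes with $A$, $A^\top$ and $Q$, and hence with $y_0$. By uniqueness for ordinary differential equations, it commutes with $y_t$ and $\Psi(t,s)$.

The innovation process $d\nu_u=B\varepsilon_u\,du+dW_C$ is a Wiener process. The smoothing formula (Kailath and Frost 1968) states that, for $s\le t\le r$,
$$\mathbb E\{X_H(s)\mid\mathcal F_r\}=\mathbb E\{X_H(s)\mid\mathcal F_t\}+\int_t^ry_s\Psi(u,s)^\top B^\top d\nu_u . \tag{8}$$
Therefore
$$\Xi:=\mathrm{cov}\{X_H(t),X_H(s)\mid\mathcal F_r\}=\Psi(t,s)y_s-\int_t^ry_t\Psi(u,t)^\top Q\,\Psi(u,s)y_s\,du$$
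commutes with $R$. It follows that $b^\top\Xi v=b^\top R\Xi Rv=-b^\top\Xi v$, so $b^\top\Xi v=0$. Likewise $v^\top\Xi b=0$. Gaussianity gives (iii). Taking $r=t$ in (iii) gives (ii), and (ii) implies (i) by Prop. 2.1. ∎

## B Proof of Section 3

**The zero start.** For (3), we have $b=2e_3$ and $Q=bb^\top$. With $y$ given by (4), we have $yb=(0,\sqrt3\tau^2,2\tau)^\top$ and
$$A=\begin{pmatrix}0&-1&0\\2&0&0\\0&\sqrt3&0\end{pmatrix},\qquad Ay=\begin{pmatrix}-\tau^2/2&-\tau-\tau^3&-\sqrt3\tau^2/2\\2\tau&\tau^2&0\\ \sqrt3\tau^2/2&\sqrt3(\tau+\tau^3)&3\tau^2/2\end{pmatrix}.$$
Hence
$$Ay+yA^\top+I-(yb)(yb)^\top=(1-\tau^2)\begin{pmatrix}1&\tau&0\\ \tau&1+3\tau^2&\sqrt3\tau\\0&\sqrt3\tau&1\end{pmatrix}=\dot y .$$
So (4) solves (1), and $\gamma\equiv0$. Since $Qy_sv=0$,
$$\partial_t\rho(s,t)\big|_{t=s}=b^\top Ay_sv=\sqrt3\tanh^2s\ne0\qquad(s>0). \tag{9}$$
By Prop. 2.1, local independence fails for every $T>0$.

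**The structural start.** We shift (4) by a constant and then whiten the noise. Let $\delta_2\in(0,1/4)$ solve $4\delta_2^2+15\delta_2=3$. Put
$$\delta_1=(1-\delta_2)/4,\qquad D=\mathrm{diag}(\delta_1,\delta_2,1/4).$$
Then $y_t+D$ solves (1) with $A$ replaced by $A'=A+DQ=A+e_3e_3^\top$ and with the constant term $I$ replaced by $\Sigma=I-AD-DA^\top-DQD$.

Let $\xi_1=\sqrt{3\delta_1}$ and $\xi_3=\sqrt{3/4-3\delta_2}$. The equation for $\delta_2$ says that $\xi_1\xi_3=\sqrt3\,\delta_2$. Multiplying out gives
$$\Sigma=J\,\mathrm{diag}(\delta_1,\delta_2,1)\,J^\top,\qquad J=\begin{pmatrix}1&1&\xi_1\\-2&1&0\\0&-\sqrt3&\xi_3\end{pmatrix}.$$
Here $\det J=3\xi_3+2\sqrt3\,\xi_1>0$ and $I-A'=J\,\mathrm{diag}(1,1,0)$. So $\Sigma\succ0$, and
$$(I-A')^\top\Sigma^{-1}(I-A')+Q=D^{-1}. \tag{10}$$

Let $\Sigma=\Theta\Theta^\top$ be the Cholesky factorization. Since $\Sigma_{11}=1$, we have $v^\top\Theta^{-1}=v^\top$. Define
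$$\hat A=\Theta^{-1}A'\Theta,\qquad \hat b=\Theta^\top b,\qquad \hat y_t=\Theta^{-1}(y_t+D)\Theta^{-\top}.$$
Then $\hat y$ solves (1) for $(\hat A,\hat b\hat b^\top)$, and (10) is the initial condition (2).

Take $\Phi_{H,H}=\hat A$ and $\Phi_{\beta,H}=\hat b^\top$. The first three columns of $I-\Phi$ have Gram matrix $\hat y_0^{-1}$, so they are linearly independent. Choose the last column of $\Phi$ to make $I-\Phi$ invertible. Finally, $v^\top\hat y_t\hat b=0$ and $\hat b^\top\hat A\hat y_sv=\sqrt3\tanh^2s$, so we conclude as in (9).

**Minimality.** Let $d\le3$, $y_0=0$ and $\gamma\equiv0$. If $b=0$, then (ii) holds. Otherwise, $\ddot\gamma_0=v^\top b=0$ forces $|H|=2$, and we may write $v=e_1$ and $b=ce_2$ with $c\ne0$. Then $y_{12}\equiv0$, and (1) becomes
$$A_{12}y_{22}+A_{21}y_{11}=0,\qquad \dot y_{11}=2A_{11}y_{11}+1,\qquad \dot y_{22}=2A_{22}y_{22}+1-c^2y_{22}^2 .$$
Differentiating the first equation at zero gives $A_{12}=-A_{21}$. If these entries were nonzero, then $y_{11}=y_{22}$. This nonconstant function would satisfy $c^2y_{11}^2=2(A_{22}-A_{11})y_{11}$, which is impossible. So $A$ is diagonal, and $\mathrm{diag}(1,-1)$ is a separating reflection. ∎

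## C Proof of Section 4

Throughout, $\Delta_t=y_\infty-y_t$ and $\bar A=I-A$.

### C.1 Proof of Prop. 4.1

The zero start has $\dot y_0=I$. For the structural start, substituting $Q=y_0^{-1}-\bar A^\top\bar A$ into (1) gives
$$\dot y_0=y_0+(I-y_0\bar A^\top)(I-y_0\bar A^\top)^\top\succ0. \tag{11}$$
Differentiating (1) shows that $\dot y_t=\Psi(t,0)\dot y_0\Psi(t,0)^\top\succ0$. Hence $\Delta_t\succ0$.

Subtracting the equilibrium equation from (1) gives $\dot y_t=L\Delta_t+\Delta_tL^\top-\Delta_tQ\Delta_t$. Thus $Y_t=\Delta_t^{-1}-O$ satisfies
$$\dot Y_t=\Delta_t^{-1}\dot y_t\Delta_t^{-1}=L^\top Y_t+Y_tL .$$
It follows that $Y_t=e^{tL^\top}Y_0e^{tL}$ and $L^\top Y_0+Y_0L\succ0$. Since $-L$ is stable, Lyapunov's theorem gives $Y_0\succ0$. Take $K=Y_0^{-1}$. ∎

**Lemma C.1.** *If $A+A^\top\prec0$, then $(A,B)$ is detectable, $\bar A$ is invertible, and $gg'\neq-1$ for all eigenvalues $g,g'$ of $\Gamma$.*

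*Proof.* The first two claims hold because $A$ is stable. Let $\Gamma x=gx$ with $|x|=1$, and put $\zeta=x^*\bar A^\top x$, so that $\mathrm{Re}\,\zeta>1$. Since $\bar A^\top(I-\Gamma)=\bar A^\top\bar A+Q$,
$$(1-g)\zeta=|\bar Ax|^2+x^*Qx\ge|\zeta|^2 .$$
Hence $\mathrm{Re}(1-g)\ge\mathrm{Re}\,\zeta>1$. Every eigenvalue $g$ thus has negative real part, while $-1/g$ has positive real part. ∎

### C.2 Proof of Thms. 4.4 and 4.5

We assume Asm. 4.2 and work in the basis of modes. Put $\tilde v=U^\top v$, $\tilde b=U^\top b$, and
$$\tilde K_{jk}=w_j^\top Kw_k,\qquad \tilde O_{jk}=u_j^\top Ou_k=\frac{(Bu_j)^\top Bu_k}{\omega_j+\omega_k}. \tag{12}$$
If $Bu_k=0$, then $u_k$ is an eigenvector of $A$. If also $\tilde v_k=0$, it annihilates $\mathcal W$, which is impossible in the reduced system. Therefore
$$\tilde v_k=0\quad\Longrightarrow\quad Bu_k\ne0. \tag{13}$$
For $z=\mathrm{diag}(z_1,\dots,z_n)$ near zero, define
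$$Z(z)=z(\tilde K^{-1}+z\tilde Oz)^{-1}z=\sum_{q\ge0}(-1)^q\,z\tilde Kz\,(\tilde Oz\tilde Kz)^q. \tag{14}$$

**Lemma C.2.** *If* (i) *holds, then the power series $\tilde v^\top Z(z)\tilde b$ is zero.*

*Proof.* The solution of (1) is real analytic, so $v^\top y_tb=0$ for all $t\ge0$. Letting $t\to\infty$ and subtracting gives $v^\top\Delta_tb\equiv0$. By (5), $\Delta_t=UZ(z)U^\top$ at $z_k=e^{-\omega_kt}$. So the polynomial
$$p(z)=\det\begin{pmatrix}\tilde K^{-1}+z\tilde Oz&z\tilde b\\ \tilde v^\top z&0\end{pmatrix}=-\det(\tilde K^{-1}+z\tilde Oz)\;\tilde v^\top Z(z)\tilde b$$
vanishes along this curve.

The variable $z_k$ enters once through row $k$ and once through column $k$, so $p$ has degree at most two in it. Also $p(-z)=p(z)$. The exponent vectors of two distinct monomials of $p$ therefore differ by an element of $\mathcal M_n$. By Asm. 4.2, distinct monomials restrict to distinct exponentials in $t$. These are linearly independent, so $p=0$. ∎

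**Lemma C.3.** *Let $\mathcal J$ be a set of modes that is closed under conjugation, contains $\mathrm{supp}\,\tilde v$ and is disjoint from $\mathrm{supp}\,\tilde b$. Suppose that $\tilde K_{jk}=\tilde O_{jk}=0$ whenever $j\in\mathcal J$ and $k\notin\mathcal J$. Then* (iv) *holds.*

*Proof.* Define $Ru_k=u_k$ for $k\in\mathcal J$ and $Ru_k=-u_k$ otherwise. Then $R$ is real, $R^2=I$, and
$$RL=LR,\quad R^\top OR=O,\quad RKR^\top=K,\quad R^\top v=v,\quad R^\top b=-b .$$
Hence $R^\top QR=Q$ and, by (5), $R\Delta_tR^\top=\Delta_t$. In particular, $R\dot y_0R^\top=\dot y_0$.

We claim that $y_0':=Ry_0R^\top$ equals $y_0$. This is clear for the zero start. For the structural start, put
$$F=A-y_0Q=\Delta_0Q-L,$$
which commutes with $R$. By (2), $F=-(I-y_0\bar A^\top)\bar A$. So (11) reads
$$\dot y_0=y_0+F\Omega F^\top,\qquad \Omega=(\bar A^\top\bar A)^{-1}=(y_0^{-1}-Q)^{-1}.$$
Multiplying by $R$ and $R^\top$ shows that the same equation holds for $y_0'$ and $\Omega'=R\Omega R^\top=(y_0'^{-1}-Q)^{-1}$.

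Put $\eta=y_0-y_0'$. We have
$$\Omega-\Omega'=\Omega y_0^{-1}\eta\,y_0'^{-1}\Omega',\qquad F\Omega y_0^{-1}=I-\bar A^{-\top}y_0^{-1}=\Gamma,\qquad F\Omega'y_0'^{-1}=R\Gamma R .$$
Subtracting the two equations for $\dot y_0$ gives $\eta+\Gamma\eta\,(R\Gamma R)^\top=0$. This linear map of $\eta$ has eigenvalues $1+gg'\ne0$. So $\eta=0$, proving the claim.

It follows that $Ry_\infty R^\top=y_\infty$, so $A=y_\infty Q-L$ commutes with $R$. Now multiply the equilibrium equation
$$I=y_\infty Qy_\infty-Ay_\infty-y_\infty A^\top$$
by $R$ on the left and $R^\top$ on the right. The right side is unchanged, so $RR^\top=I$. Thus $R$ is symmetric and commutes with $Q$. It is a separating reflection. ∎

*Proof of Thm. 4.4.* By Prop. 2.3, it suffices to derive (iv) from (i). Call distinct modes $j,k$ adjacent if $\tilde K_{jk}\ne0$ or $\tilde O_{jk}\ne0$. Let $\mathcal J$ be the union of the components that meet $\mathrm{supp}\,\tilde v$. It is closed under conjugation. By Lem. C.3, we only need to show that it avoids $\mathrm{supp}\,\tilde b$.

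Suppose otherwise, and take a shortest path $k_0,\dots,k_\ell$ from $\mathrm{supp}\,\tilde v$ to $\mathrm{supp}\,\tilde b$, where $\ell=0$ is allowed. The path has no chords. Only $k_0$ lies in $\mathrm{supp}\,\tilde v$, and only $k_\ell$ lies in $\mathrm{supp}\,\tilde b$. Set $z_k=0$ off the path. Lem. C.2 then gives $Z_{k_0k_\ell}=0$.

By (14), this entry is a sum over walks $(i_0,\dots,i_{2q+1})$ from $k_0$ to $k_\ell$ within the path, with loops allowed. The weight of a walk is
$$(-1)^q\,\tilde K_{i_0i_1}\tilde O_{i_1i_2}\tilde K_{i_2i_3}\cdots\tilde K_{i_{2q}i_{2q+1}}\;z_{i_0}z_{i_1}\cdots z_{i_{2q+1}} .$$

Some walk has nonzero weight. Indeed, Asm. 4.3 and (13) give $\tilde K_{kk}\ne0$ for all $k$, and $\tilde O_{kk}\ne0$ at interior vertices of the path. Assign to each edge of the path a type, $\tilde K$ or $\tilde O$, for which its entry is nonzero. Between two consecutive edges of the same type, insert a loop of the other type. Add a $\tilde K$-loop at either end if needed.

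Take a shortest walk of nonzero weight, and suppose that $i_a=i_c$ with $c\ge a+2$.

- If $c-a$ is even, delete $i_{a+1},\dots,i_c$. The remaining steps keep their types.
- If $c-a$ is odd, delete $i_{a+1},\dots,i_{c-1}$. This creates a loop of the same type as the step $(i_a,i_{a+1})$. A $\tilde K$-loop has nonzero weight. So does an $\tilde O$-loop here, because $\tilde O_{i_ai_{a+1}}\ne0$ implies $Bu_{i_a}\ne0$ by (12).

Either case gives a shorter walk of nonzero weight. Hence a shortest walk never returns to a vertex it has left, and it visits $k_0,\dots,k_\ell$ in order. It is then determined by its monomial in $z$. Longer walks give monomials of higher degree. So this monomial has a nonzero coefficient in $Z_{k_0k_\ell}$, a contradiction. ∎

*Proof of Thm. 4.5.* Applying Lem. C.2 to each row of $B$ gives
$$BU\,Z(z)\,\tilde v=0. \tag{15}$$
Suppose that some mode has both $\tilde v_k\ne0$ and $Bu_k\ne0$. The coefficient of $z_k^2$ in (15) gives $\tilde K_{kk}=0$. As $K\succ0$, the rate $\omega_k$ is not real.

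Let $\bar k$ be the conjugate mode, and rescale so that $\tilde v_k=\tilde v_{\bar k}=1$. Set all other variables to zero. On these two modes,
$$z\tilde Kz=x\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x=\tilde K_{k\bar k}z_kz_{\bar k},\qquad \tilde K_{k\bar k}>0 .$$
The coefficient of $x$ in (15) gives $Bu_k+Bu_{\bar k}=0$. Hence $Bu_k=i\xi$ for a real vector $\xi\ne0$. The coefficient of $x^2$ then gives $\tilde O_{kk}=\tilde O_{\bar k\bar k}$, so $\tilde O_{kk}$ is real. But $\tilde O_{kk}=-|\xi|^2/(2\omega_k)$ is not real, a contradiction.

Together with (13), this shows that $\mathcal J:=\mathrm{supp}\,\tilde v$ equals $\{k:Bu_k=0\}$. It is disjoint from $\mathrm{supp}\,\tilde b$ for every $\beta$. Let $j\in\mathcal J$ and $k\notin\mathcal J$. Then $\tilde O_{jk}=0$ by (12). The coefficient of $z_jz_k$ in (15) is $\tilde K_{jk}\tilde v_jBu_k$, so $\tilde K_{jk}=0$. Lem. C.3 completes the proof. ∎

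### C.3 Proof of Prop. 4.6

In both examples, we set $\Phi_{H,C}=0$ and $\Phi_{C,C}=-I$.

(a) Take
$$A=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\qquad B=I_2,\qquad v=e_1,\qquad b=e_2 .$$
Then $y_0$ is $0$ or $I/6$, and (1) keeps $y_t$ a multiple of $I$. So $\gamma\equiv0$. However, $\Psi(t,s)$ is a positive multiple of the rotation by $t-s$. Hence $\rho(s,t)$ is a positive multiple of $\sin(t-s)$ for $s>0$, and (ii) fails. The rates are $\sqrt2\pm i$ and $A+A^\top\prec0$, so Asm. 4.2 holds by Lem. C.1.

(b) On $\mathbb R^3\oplus\mathbb R^3$, let $A$ and $\Lambda$ each consist of two copies of
$$\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}\qquad\text{and}\qquad\mathrm{diag}(2,2,3),$$
respectively. Put
$$Q=\Lambda^2-A^2\succeq2I,\qquad v=(e_1,\,e_1+e_2)/\sqrt3,\qquad b=(e_3,\,e_1-e_2)/2 .$$
Let $B$ consist of the row $b^\top$ and the rows of $(Q-bb^\top)^{1/2}$. An orthogonal change of hidden coordinates makes $v$ a coordinate vector. The system is detectable because $Q\succ0$, and its rates are real because $A$ is symmetric.

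In (7), we have $S_t=\Lambda^{-1}\sinh(t\Lambda)$ and $P_t=\cosh(t\Lambda)-AS_t$. So, for $t>0$, both blocks of $y_t$ equal
$$Y=\begin{pmatrix}x&-1&0\\-1&x&-1\\0&-1&x'\end{pmatrix}^{-1},\qquad x=2\coth2t,\quad x'=3\coth3t .$$
The cofactors for $Y_{11}$, $Y_{22}$ and $Y_{13}$ are $xx'-1$, $xx'$ and $1$. Hence $Y_{13}\ne0$, and
$$2\sqrt3\,v^\top y_tb=Y_{13}+Y_{11}-Y_{22}=0 .$$
By (7), $\Psi(t,s)y_s=y_tS_t^{-1}S_s$. Since $v$ is an eigenvector of $\Lambda$, it follows that $\rho\equiv0$, and (ii) holds. On the other hand,
$$\mathrm{cov}\{X_\alpha(t),\lambda_\beta(s)\mid\mathcal F_t\}=v^\top y_tS_t^{-1}S_sb=\frac{Y_{13}}{2\sqrt3}\Big(\frac{\sinh3s}{\sinh3t}-\frac{\sinh2s}{\sinh2t}\Big)$$
is not identically zero in $s\le t$. So (iii) fails. ∎

## D Proof of Section 5

### D.1 Proof of Coro. 5.1

Condition (6) gives $r_k>2\epsilon$ and $|r_j-r_k|>4\epsilon$ for $j\neq k$. Hence $\Phi+\Phi^\top\prec0$. The matrix $A$ of the reduced system inherits this property, so Lem. C.1 applies.

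Before reduction, $\mathcal H$ is similar to
$$\begin{pmatrix}\mathrm{diag}(r_H)&0\\0&-\mathrm{diag}(r_H)\end{pmatrix}+\begin{pmatrix}-E_{H,H}^\top&0\\0&E_{H,H}\end{pmatrix}+\begin{pmatrix}0&Q/\epsilon\\ \epsilon I&0\end{pmatrix}.$$
Each of the last two terms has norm at most $\epsilon$. The closed discs of radius $2\epsilon$ about the points $\pm r_k$, $k\in H$, are disjoint. By the Bauer–Fike theorem and continuity, each contains exactly one eigenvalue. That eigenvalue is real, because the spectrum is closed under conjugation.

In a basis adapted to $\mathcal W\oplus\mathcal W^\perp$, we have
$$A=\begin{pmatrix}A_1&0\\ *&A_2\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&0\\0&0\end{pmatrix}.$$
After reordering, $\mathcal H$ is block triangular, with diagonal blocks $-A_2^\top$, the reduced Hamiltonian, and $A_2$. So the rates of the reduced system are real and lie within $2\epsilon$ of distinct numbers $r_k$. Asm. 4.3 follows, and (6) gives the condition on the rates in Asm. 4.2. ∎

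### D.2 Proof of Coro. 5.2

Order $H_0$ so that $A$ is triangular. Its eigenvalues are distinct, so a matrix that commutes with it is a polynomial in $A$, hence triangular. A separating reflection is also symmetric, so it is diagonal with entries $\pm1$.

Such a matrix commutes with $A$ and $Q$ exactly when linked vertices have equal signs. The remaining conditions require the sign $+1$ at $\alpha$ and $-1$ at each hidden parent of $\beta$. This is possible exactly when no such parent lies in the component of $\alpha$. Thm. 4.4 completes the proof. ∎

### D.3 Proof of Prop. 5.3

Let $H=\{\alpha,h\}$. Take $E_{h\alpha}=\epsilon/2$ and $b=(\epsilon/2)(\cos\phi,\sin\phi)^\top$, and set all other entries of $E$ to zero. The quantity $v^\top y_{t_*}b$ is continuous in $\phi$. For $t_*=\infty$, this follows from the implicit function theorem, since $-L$ is stable. As $y_{t_*}\succ0$, the quantity is positive at $\phi=0$ and negative at $\phi=\pi$. So it vanishes at some $\phi\in(0,\pi)$.

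For this $\phi$, we have $\mathcal W=\mathbb R^2$, and $h$ is a parent of $\beta$ linked to $\alpha$. Coros. 5.1 and 5.2 give $\gamma\not\equiv0$.

If $t_*=\infty$, then $\dot\gamma_t=-v^\top\Delta_tb$ decays exponentially by (5), so $\gamma$ is bounded. Meanwhile, $\mathcal V_T/T\to v^\top y_\infty v>0$. ∎

## E Proof of Section 6

By (8), $G^\theta$ has a continuous version. As in Prop. 2.1, $\dot\gamma^\theta_t=\rho\{s(t),t\}$. So local independence implies $\gamma^\theta\equiv0$.

Conversely, suppose that $\gamma^\theta\equiv0$. By (7),
$$f(s,t):=\det(P_t)\,\rho(s,t)=b^\top\mathrm{adj}(P_t)^\top S_s^\top v$$
extends to an entire function on $\mathbb C^2$. The entire function $x\mapsto f(Te^{\theta x},Te^x)$ vanishes for real $x\le0$, hence for all complex $x$. Replacing $x$ by $x+2\pi ik$ gives
$$f\{e^{2\pi ik\theta}s(t),\,t\}=0\qquad\text{for all }k\in\mathbb Z\text{ and }t\in(0,T].$$
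Since $\theta$ is irrational, $f(\cdot,t)$ has infinitely many zeros on a circle, so it vanishes identically. As $\det P_t\ne0$, we obtain $\rho\equiv0$. Prop. 2.1 gives local independence.

It remains to treat the statistic. Put $\mathcal V^\theta_t=\mathbb E\int_0^t(G^\theta_u)^2du$. The law of $X$ on $[0,T]$ is equivalent to that of $X_0+W$, under which $X_\alpha(s)$ is not a function of $X_C$ for $s>0$. Hence $\mathcal V^\theta_T>0$. By the law of large numbers, the squared denominator divided by $N$ converges to $\mathcal V_T^\theta$.

Under local independence, $N^{-1/2}\sum_j\int_0^\cdot G^\theta_j\,dM_j$ is a continuous martingale whose quadratic variation converges to $\mathcal V^\theta$. The martingale central limit theorem and Brownian scaling give the stated limit. Otherwise, $\gamma^\theta_t\ne0$ for some $t$. The law of large numbers at that time shows that the statistic diverges. ∎
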